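# THE COST OF CYCLIC ORDER FOR INCREMENTAL FORWARD-DIFFERENCE METHODS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li et al. minimize a sum of $m$ convex Lipschitz functions on $\mathbb R^d$ by visiting one agent at a time and taking one Gaussian forward difference per visit. We prove lower bounds for all methods that use this information, with no limit on memory or computation. Let $\delta$ be a small relative accuracy. If every agent is visited once per cycle, in any order, then $\Omega(\delta^{-2})$ cycles are necessary, provided that $d\ge\delta^{-6}$ and $m\le\delta^{16}d^2$ up to constant and logarithmic factors. This holds on a ball when the smoothing parameter is at least the largest value that Li et al. allow, on a ball of half the dimension for all smoothing parameters, and for methods that take one function value per visit. For $m\ge\delta^{-2}$ in this range, the minimax number of visits is $\Theta((m+d)/\delta^2)$. The exponent in $d^2$ is sharp for forward differences: $O(1/\delta)$ cycles suffice once $m\ge d^2/\delta$. For sampling with replacement, we determine the dependence on $m$ and $d$ at fixed $\delta$, up to a logarithm, in both forward-difference settings.

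*2020 Mathematics Subject Classification.* Primary: 90C56; Secondary: 90C25, 68Q17.

*Key words and phrases.* Incremental method, Gaussian smoothing, gradient-free method, oracle complexity, lower bound.

## 1. Introduction

Incremental methods minimize a sum $F=f_1+\dots+f_m$ by consulting one component at a time [12]. Li et al. [11] combined them with the Gaussian forward difference of Nesterov and Spokoiny [14], so that only function values are needed. Suppose that the components are convex and $L$-Lipschitz, that the feasible set has radius $R$, and that the target error is $\epsilon$. Put $\delta=\epsilon/(mLR)$. For the cyclic algorithm CIGF and the randomized algorithm RIGF, the bounds (9) and (18) of [11] are, respectively,

$$O\Big(\frac{d^2m^3L^2R^2}{\epsilon^2}\Big)=O\Big(\frac{d^2m}{\delta^2}\Big),\qquad O\Big(\frac{d^2m^2L^2R^2}{\epsilon^2}\Big)=O\Big(\frac{d^2}{\delta^2}\Big).\tag{1}$$

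We ask how much of (1) is forced by the information that these algorithms collect.

Earlier lower bounds leave this open. For a fixed cyclic order in high dimension, Eichner et al. [7], building on [1, 17], showed that every method needs $\Omega(1/\delta)$ cycles, even with subgradients. The lower bounds of [9] concern stochastic subgradient descent without replacement, rather than all methods. Nemirovski's bound of $\Omega(\delta^{-2})$ parallel rounds [13, 2] requires the queries of a round to be chosen simultaneously, whereas a cycle consists of $m$ adaptive queries.

Concerning the dimension, $\Omega(d/\delta^2)$ evaluations are necessary in stochastic two-point optimization [6]. Zhang et al. [18] proved the same, up to a logarithm, for exact values of one function when $d\ge\delta^{-2}$; see [8] for deterministic methods. These bounds do not grow with $m$. It is also known that a forward difference can have second moment of order $d^2$, against order $d$ for a central difference [6, 16]. That comparison concerns two particular estimators, and it does not exclude a better use of the same function values.

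Our main result, Theorem 3.1, raises the lower bound on the number of cycles from $1/\delta$ to the optimal order $1/\delta^2$. It applies in the three settings of Section 2.1, when $d$ is polynomially large in $1/\delta$ and $m$ is sufficiently small compared with $d^2$. The method may choose the order of every cycle adaptively. When $m\ge d$ in this range, the minimax complexity is $\Theta(m^3L^2R^2/\epsilon^2)$. Thus the factor $d^2$ can be removed from the cyclic bound in (1), and nothing else can.

The proof starts from Nemirovski's function [13] and gives each agent a private perturbation of each piece. Two visits that meet the same piece can cancel its perturbation, but a single forward difference cannot. As a result, the newest piece is observed only through noise for a whole cycle. That noisy values cost order $d^2$ queries is the idea behind [15], and we measure progress by the squared norm of a posterior mean, as in [18].

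Section 2 describes the model and collects the Gaussian estimates. Section 3 treats cyclic order: it gives the lower bound, a matching algorithm, and the limits of the lower bound. Section 4 treats sampling with replacement, where the bounds match in $m$ and $d$ up to a logarithm, but not always in $\delta$. Section 5 concludes.

## 2. Problem and Gaussian smoothing

### 2.1. Problem

After rescaling we take $L=R=1$ and consider

$$f^*=\min_{x\in X}f(x),\qquad f=\frac1m\sum_{i=1}^mf_i,\tag{2}$$

where $m,d\ge2$ and $X$ is a closed convex subset of the unit ball containing $0$. Let $x^*$ be a minimizer. Error $\delta$ in (2) corresponds to error $\epsilon$ in $F$.

**Assumption 1.** *Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz in the Euclidean norm.*

In a *forward call* to agent $i$, the method chooses a base point $x$ and a number $\mu>0$. Then an independent $u\sim N(0,I)$ is drawn, and the method receives $u$, $f_i(x)$ and $f_i(x+\mu u)$ exactly. Each step of CIGF or RIGF makes one such call. We consider three settings, each with a parameter $\rho\in(0,1]$.

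- **(S1)** $X$ is the unit ball. Forward calls may use any $x\in\mathbb R^d$ and any $\mu\ge\rho/\sqrt d$.
- **(S2)** $X$ is the unit ball of a subspace of dimension $\lceil d/2\rceil$. Forward calls may use any $x\in X$ and any $\mu>0$. Here $\rho=1$.
- **(S3)** $X$ is the unit ball. A call returns one value $f_i(x)$ at any chosen $x\in\mathbb R^d$. Here $\rho=1$.

The largest $\mu$ allowed by condition (8) of [11] corresponds to $\rho=\delta/3$ in (S1). Setting (S2) covers every choice of smoothing parameters in [11]. A method for (S3) can be run in (S1) with $\rho=1$ by discarding the second value. Lower bounds therefore need proofs only in (S1) and (S2).

A *method* is any measurable, possibly randomized, rule that makes a fixed number of calls and returns $\hat x\in X$. It knows the whole history, and it knows the current agent before choosing $x$ and $\mu$. The order is *cyclic* if the calls are divided into consecutive blocks of length $m$, called cycles, with no agent repeated within a cycle. This includes a fixed ring, random reshuffling, and orders chosen adaptively. The order is *randomized* if the agents are drawn independently and uniformly.

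Let $N_{\rm cyc}$ and $N_{\rm ran}$ be the least numbers of calls with which a method of the respective kind guarantees $\mathbb Ef(\hat x)-f^*\le\delta$ under Assumption 1. Put

$$\Lambda=\log(md/\delta),\qquad k=\lfloor(200\delta)^{-2}\rfloor.$$

All implied constants are absolute, and $C_0$ is a sufficiently large absolute constant. The lower bounds use the following condition.

**Assumption 2.** *$\delta\le1/400$ and $d\ge C_0\Lambda(\delta^{-6}+\rho^{-2})$.*

### 2.2. Gaussian smoothing

Write $\varphi^\mu(x)=\mathbb E\varphi(x+\mu u)$.

**Lemma 2.1.** *Let $\varphi$ be convex and $1$-Lipschitz, and let $u,u'$ be independent standard Gaussian vectors. Then $\|\nabla\varphi^\mu\|\le1$ and*

$$\varphi(x)-\varphi(y)\le\langle\nabla\varphi^\mu(x),x-y\rangle+\mu\sqrt d.\tag{3}$$

*The forward, central and paired estimators*

$$\frac{\varphi(x+\mu u)-\varphi(x)}{\mu}u,\qquad\frac{\varphi(x+\mu u)-\varphi(x-\mu u)}{2\mu}u,\qquad\frac{\varphi(x+\mu u)-\varphi(x+\mu u')}{\mu}u$$

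*all have mean $\nabla\varphi^\mu(x)$. Their second moments are at most $(d+4)^2$, $7d$ and $11d$, respectively.*

*Proof.* By [14], $\varphi^\mu$ is convex, differentiable and $1$-Lipschitz, it satisfies $\varphi\le\varphi^\mu\le\varphi+\mu\sqrt d$, and the forward estimator has the stated mean and second moment. This gives (3). The other two means follow by symmetry and independence.

For the remaining moments we argue as in [16]. The function $\psi(u)=(\varphi(x+\mu u)-\varphi^\mu(x))/\mu$ is $1$-Lipschitz and has mean zero. Hence $\mathbb P(|\psi|>t)\le2e^{-t^2/2}$ by [4, Theorem 5.6], which gives $\mathbb E\psi^2\le4$ and $\mathbb E\psi^4\le16$. Since $\mathbb E\|u\|^4\le3d^2$, we get $\mathbb E[\psi(u)^2\|u\|^2]\le7d$. This bounds the second moment of the central estimator. That of the paired estimator equals $\mathbb E[\psi(u)^2\|u\|^2]+d\,\mathbb E\psi^2\le11d$. □

Let $P$ be the orthogonal projection onto the span of $X$. Define a seminorm by

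$$q(z)=\|z\|\ \text{ in (S1)},\qquad q(z)=\|z-Pz\|\ \text{ in (S2)}.$$

A point $z$ is *inner* if $\|z\|\le5$. A call with points $x$ and $x'=x+\mu u$ is *irregular* if both points are inner and $q(x')-q(x)\le\rho\|x'-x\|/30$. Otherwise it is *regular*. The next lemma contains all that the lower bounds use about forward differences.

**Lemma 2.2.** *In (S1) and (S2) the following hold.*

(i) *Given the past, a call is irregular with probability at most $3e^{-\rho^2d/3200}$.*

(ii) *For a regular call there are vectors $a,b$, determined by its two points, such that $\|a\|^2+\|b\|^2\le D:=25000/\rho^2$ and*

$$z=b+q(z)a\quad\text{for each inner point $z$ of the call}.\tag{4}$$

*Proof.* (i) In (S1) we may assume $\|x\|\le5$. Outside an event of probability at most $e^{-d/16}+2e^{-\rho^2d/3200}$, we have $\|u\|^2\ge d/2$ and $|\langle x,u\rangle|\le\rho\sqrt d/8$. Then $2|\langle x,u\rangle|\le\mu\|u\|^2/2$, so $\|x'\|^2-\|x\|^2\ge\mu^2\|u\|^2/2$. If $x'$ is inner too, then

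$$\|x'\|-\|x\|\ge\frac{\mu^2\|u\|^2}{20}\ge\frac{\rho}{20\sqrt2}\|x'-x\|,$$

and the call is regular.

In (S2), outside an event of probability at most $e^{-d/48}+e^{-d/8}$, we have $\|u-Pu\|^2\ge d/6$ and $\|u\|^2\le2d$. Since $x\in X$, this gives $q(x')-q(x)\ge\|x'-x\|/\sqrt{12}$.

(ii) If both points are inner, take $a=(x'-x)/(q(x')-q(x))$ and $b=x-q(x)a$. Then $\|a\|\le30/\rho$ and $\|b\|\le155/\rho$. If only one point $z$ is inner, take $a=0$ and $b=z$. If neither is inner, take $a=b=0$. □

For an irregular call we also set $a=b=0$.

**Lemma 2.3.** *Let $v_1,\dots,v_r\sim N(0,I/d)$ and finitely many $\xi_s\sim N(0,\sigma^2)$ be independent. Give each index $s$ a fixed label $j(s)\in\{1,\dots,r\}$. At each step, a vector $a$ and an index $s$ are chosen as functions of the earlier observations, and $\langle v_{j(s)},a\rangle+\xi_s$ is observed. Call the observation fresh if $s$ has not been used before.*

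*Given the first $t$ observations, $S=r^{-1/2}\sum_jv_j$ is Gaussian with covariance at most $I/d$. Its conditional mean $M_t$ satisfies*

$$\mathbb E\|M_t\|^2\le\frac1r\min\Big\{\frac td,\ \frac{\mathbb EQ}{\sigma^2d^2}+\frac{\mathbb EJ}{d}\Big\},$$

*where $Q$ is the sum of $\|a\|^2$ over the fresh observations and $J$ is the number of the others.*

*Proof.* Given the past, each observation is a known linear functional of $(v,\xi)$. By induction, the conditional law of $(v,\xi)$ is Gaussian, with the same covariance as if the realized functionals had been fixed in advance. In particular, the $v_j$ are conditionally independent, with covariances $\Sigma_j\preceq I/d$. Therefore

$$\mathbb E\|M_t\|^2=\frac1r\sum_j\mathbb E(1-\operatorname{tr}\Sigma_j).$$

For fixed functionals, the order of conditioning does not matter. One scalar observation subtracts from one $\Sigma_j$ a positive semidefinite matrix of rank at most one that is bounded by $I/d$. It thus lowers the trace by at most $1/d$, which proves the first bound.

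For the second bound, condition first on the fresh observations. They give $v_j$ the covariance $(dI+H_j)^{-1}\succeq I/d-H_j/d^2$, where $H_j=\sigma^{-2}\sum aa^T$ is summed over the fresh observations with label $j$. The total trace falls by at most $Q/(\sigma^2d^2)$. The other observations lower it by at most $J/d$. □

## 3. Gradient-free methods with cyclic order

We begin with the main result.

**Theorem 3.1.** *In each of (S1), (S2) and (S3), suppose that Assumption 2 holds and that*

$$m\le\frac{\rho^2\delta^{14}d^2}{C_0\Lambda}.\tag{5}$$

*Then $N_{\rm cyc}>(k-1)m\ge10^{-5}m/\delta^2$.*

*Proof.* The second inequality follows from $(200\delta)^{-2}\ge4$. For the first, fix a method that uses $k-1$ cycles; a shorter method can be padded with unused calls.

*Step 1: a random instance.* Set

$$\gamma=\frac1{40k^{3/2}},\qquad\eta=\frac\gamma{25},\qquad\sigma=\frac{\eta}{2\sqrt\Lambda}.$$

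For $i\le m$ and $j\le k$, draw independent $v_j\sim N(0,I/d)$ and $\xi_{ij},\zeta_{ij}\sim N(0,\sigma^2)$. With $h(z)=4\|z\|-5$, define

$$p_{ij}(z)=\langle v_j,z\rangle-j\gamma+\xi_{ij}+(\eta+\zeta_{ij})q(z),\qquad f_i=\tfrac14\max\{h,p_{i1},\dots,p_{ik}\}.\tag{6}$$

Let $\mathcal E_0$ be the event that, for all $i$, $j$ and $l\ne j$,

$$\|v_j\|\le2,\qquad\|Pv_j\|^2\ge\tfrac25,\qquad|\langle Pv_j,Pv_l\rangle|\le\tfrac1{10k},\qquad|\xi_{ij}|,|\zeta_{ij}|\le\eta.$$

Chebyshev's inequality for the first two conditions and Gaussian tails for the others give

$$\mathbb P(\mathcal E_0^c)\le201k/d+k^2e^{-d/(800k^2)}+4mke^{-2\Lambda}.\tag{7}$$

On $\mathcal E_0$, each $p_{ij}$ is convex and $3$-Lipschitz, and $p_{ij}(z)\le3\|z\|$. Thus Assumption 1 holds, and $f_i=h/4$ at every point that is not inner.

Let $w=\sum_jPv_j$. On $\mathcal E_0$ we have $\langle v_j,w\rangle\ge3/10$ for all $j$, and $\|w\|^2\le4.1k$. The point $x^\circ=-w/(3\sqrt k)$ therefore lies in $X$. It satisfies $h(x^\circ)\le-1$ and $p_{ij}(x^\circ)\le-1/(10\sqrt k)-\gamma+3\eta$. Hence

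$$f^*\le-\frac1{40\sqrt k}\quad\text{on }\mathcal E_0.\tag{8}$$

*Step 2: an auxiliary run.* Draw the method's random seed and all directions $u$ in advance. Without conditioning on $\mathcal E_0$, run the method with modified answers. An irregular call receives two zeros. A regular call to agent $i$ in cycle $\ell$ receives

$$\tfrac14\max\{h(z),p_{i1}(z),\dots,p_{i\ell}(z)\}$$

at an inner point $z$, and $h(z)/4$ at any other point. Let $\hat x$ be the output of this run, and let $\mathcal E_1$ be the event that all its calls are regular. By Lemma 2.2(i),

$$\mathbb P(\mathcal E_1^c)\le3mke^{-\rho^2d/3200}.\tag{9}$$

Let $\mathcal E_2$ be the event that $|\langle v_k,\hat x\rangle|\le\gamma/4$ and that, for each $\ell<k$,

$$|\langle v_j,z\rangle|\le\gamma/4\quad\text{for all $j\ge\ell$ and all inner points $z$ of cycle $\ell$}.\tag{10}$$

*Step 3: the direction $v_\ell$ is not learned during cycle $\ell$.* The points of cycle $\ell$ are independent of $v_j$ for $j>\ell$, and $\hat x$ is independent of $v_k$. Each corresponding inequality in $\mathcal E_2$ thus fails with probability at most $2e^{-\gamma^2d/800}$.

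It remains to treat $j=\ell$. Condition on the seed, on all directions $u$, and on all $v_j,\xi_{ij},\zeta_{ij}$ with $j\ne\ell$. This fixes the run before cycle $\ell$. To a call in cycle $\ell$, with agent $i$ and vectors $a,b$ from Lemma 2.2, attach the two observations

$$Y=\langle v_\ell,b\rangle+\xi_{i\ell},\qquad Y'=\langle v_\ell,a\rangle+\zeta_{i\ell}.$$

By (4), every inner point of a regular call satisfies

$$p_{i\ell}(z)=Y+q(z)Y'+\eta q(z)-\ell\gamma.\tag{11}$$

The observations therefore determine the answers, and so they determine the agent and the points of the next call.

No agent is repeated within the cycle, so all $2m$ observations are fresh. Lemma 2.3 with $r=1$ gives $\mathbb E\|M_{2m}\|^2\le mD/(\sigma^2d^2)$, where $M_t$ is the conditional mean of $v_\ell$. Since $M_t$ is a martingale, Doob's inequality yields

$$\mathbb P\Big(\max_{t\le2m}\|M_t\|>\frac\gamma{40}\Big)\le\frac{1600\,mD}{\gamma^2\sigma^2d^2}.$$

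Let $z$ be an inner point of the call made after $t$ observations. Given those observations, $\langle v_\ell-M_t,z\rangle$ is centered Gaussian with variance at most $25/d$. Its absolute value exceeds $\gamma/8$ with probability at most $2e^{-\gamma^2d/3200}$. Also, $|\langle M_t,z\rangle|\le\gamma/8$ whenever $\|M_t\|\le\gamma/40$. A union bound over all cycles, points and indices gives

$$\mathbb P(\mathcal E_2^c)\le4mk^2e^{-\gamma^2d/3200}+\frac{1600\,kmD}{\gamma^2\sigma^2d^2}.\tag{12}$$

The last term is $O(k^7m\Lambda/(\rho^2d^2))$, which is $O(1/C_0)$ by (5). Since $k\le\delta^{-2}$ and $\gamma^2\ge\delta^6$, Assumption 2 makes all other terms of (7), (9) and (12) tend to zero uniformly as $C_0$ grows. Thus $\mathcal E=\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2$ has probability at least $1/2$.

*Step 4: the two runs agree.* Suppose that $\mathcal E$ occurs. At an inner point, $\xi_{ij}+(\eta+\zeta_{ij})q(z)$ lies in $[-\eta,11\eta]$. For an inner point of cycle $\ell$ and $j>\ell$, (10) gives

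$$p_{ij}(z)-p_{i\ell}(z)\le\gamma/2-\gamma+12\eta<0.$$

Every auxiliary answer is therefore the true value of $f_i$. By induction on the calls, the true run with the same seed and directions coincides with the auxiliary run. Its output satisfies

$$f_i(\hat x)\ge\tfrac14p_{ik}(\hat x)\ge\tfrac14(-\gamma/4-k\gamma-\eta)\ge-\frac1{80\sqrt k}$$

for every $i$. By (8), its error is at least $1/(80\sqrt k)$.

By averaging, there is a fixed instance in $\mathcal E_0$ on which this error occurs with probability at least $1/2$. On that instance the expected error is at least $1/(160\sqrt k)>\delta$. □

The bound is attained by visiting every agent twice at the same base point. Subtracting a stored earlier value, as we do here, is related to the residual feedback of [19]. Below, $\Pi_X$ is the Euclidean projection onto $X$.

**Algorithm CP (cyclic, paired)**

**Initialization:** Choose $\alpha,\mu>0$ and an integer $T$. Set $x_1=0$. Carry out Steps 1–3 for $t=1,\dots,T$.

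**Step 1:** In one cycle, each agent $i$ obtains and stores $f_i(x_t+\mu u_i')$.

**Step 2:** In the next cycle, each agent $i$ obtains $f_i(x_t+\mu u_i)$, forms the paired estimator $\hat g_i$, and adds it to a circulating sum.

**Step 3:** With $G_t=\frac1m\sum_i\hat g_i$, set $x_{t+1}=\Pi_X[x_t-\alpha G_t]$.

**Output:** $\hat x=\frac1T\sum_{t\le T}x_t$.

**Theorem 3.2.** *Let $\delta\le1$, and in (S1) let $\rho\le\delta/2$. In all three settings, $N_{\rm cyc}=O((m+d)/\delta^2)$. If also Assumption 2 and (5) hold and $m\ge\delta^{-2}$, then*

$$N_{\rm cyc}=\Theta\Big(\frac{m+d}{\delta^2}\Big)=\Theta\Big(\frac{(m^3+dm^2)L^2R^2}{\epsilon^2}\Big).$$

*Proof.* Since the projection is nonexpansive, any recursion of the form in Step 3 satisfies

$$\sum_{t=1}^T\langle G_t,x_t-x^*\rangle\le\frac1{2\alpha}+\frac\alpha2\sum_{t=1}^T\|G_t\|^2.\tag{13}$$

Suppose that, given the past, $G_t$ has mean $\nabla f^\mu(x_t)$ and second moment at most $V$. With $\alpha=(VT)^{-1/2}$, inequalities (3) and (13) and convexity give

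$$\mathbb Ef(\hat x)-f^*\le\mu\sqrt d+\sqrt{V/T}.\tag{14}$$

In Algorithm CP the $\hat g_i$ are conditionally independent, so Lemma 2.1 allows $V=1+11d/m$. Take $\mu\sqrt d=\delta/2$ and $T=\lceil4V/\delta^2\rceil$. The number of calls is $2mT=O((m+d)/\delta^2)$.

The lower bound combines Theorem 3.1 with Theorem 4.1(i) below. □

We next show that Theorem 3.1 needs both an upper bound on $m$ and a restriction on the oracle. The following algorithm serves this purpose. It combines the extrapolation of Chambolle and Pock [5], a consensus formulation as in [10], and the observation of [7] that online regret bounds survive a cyclic order. Let $\mathbb B$ be the unit ball.

**Algorithm CD (cyclic, with dual corrections)**

**Initialization:** Set the circulating point to $0$, and set $z_0=0$ and $y_{i,0}=y_{i,-1}=0$. Write $\bar y_\ell=\frac1m\sum_iy_{i,\ell}$. Carry out Steps 1–2 for $\ell=1,\dots,K$.

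**Step 1:** Set $z_\ell=\Pi_X[z_{\ell-1}+2\bar y_{\ell-1}-\bar y_{\ell-2}]$.

**Step 2:** For $i=1,\dots,m$, agent $i$ receives the circulating point $x_{i,\ell}$ and computes an estimator $g_{i,\ell}$ of $\nabla f_i^\mu(x_{i,\ell})$. It sets $y_{i,\ell}=\Pi_{\mathbb B}[y_{i,\ell-1}+x_{i,\ell}-z_\ell]$ and passes on $\Pi_X[x_{i,\ell}-\alpha(g_{i,\ell}+y_{i,\ell})]$.

**Output:** $\hat x=\frac1K\sum_{\ell=1}^Kz_\ell$.

**Proposition 3.3.** *Suppose that, given the past, each $g_{i,\ell}$ is unbiased and has second moment at most $V$. With $\alpha=((1+\sqrt V)\sqrt{mK})^{-1}$,*

$$\mathbb Ef(\hat x)-f^*\le\mu\sqrt d+\frac1K+\frac{1+\sqrt V}{\sqrt{mK}}.$$

*Proof.* Applying (13) to the $mK$ updates of the circulating point, and then (3), gives

$$\mathbb E\frac1{mK}\sum_{i,\ell}\big[f_i(x_{i,\ell})-f_i(x^*)+\langle y_{i,\ell},x_{i,\ell}-x^*\rangle\big]\le\mu\sqrt d+\frac{1+\sqrt V}{\sqrt{mK}}.\tag{15}$$

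For all $w_i\in\mathbb B$, the other two projections satisfy

$$2\langle w_i-y_{i,\ell},x_{i,\ell}-z_\ell\rangle\le\|w_i-y_{i,\ell-1}\|^2-\|w_i-y_{i,\ell}\|^2-\|y_{i,\ell}-y_{i,\ell-1}\|^2,$$

$$2\langle2\bar y_{\ell-1}-\bar y_{\ell-2},x^*-z_\ell\rangle\le\|x^*-z_{\ell-1}\|^2-\|x^*-z_\ell\|^2-\|z_\ell-z_{\ell-1}\|^2.$$

Put $\Delta_\ell=\bar y_\ell-\bar y_{\ell-1}$, so that $\Delta_0=0$. Summation by parts and Young's inequality give

$$2\sum_{\ell=1}^K\langle\Delta_\ell-\Delta_{\ell-1},x^*-z_\ell\rangle\le\sum_{\ell=1}^K\|\Delta_\ell\|^2+\|x^*-z_K\|^2+\sum_{\ell=2}^K\|z_\ell-z_{\ell-1}\|^2.$$

Average the first of these three inequalities over $i$, sum the first two over $\ell$, and add the third. Since $\|\Delta_\ell\|^2\le\frac1m\sum_i\|y_{i,\ell}-y_{i,\ell-1}\|^2$, every sample path satisfies

$$\frac1m\sum_{i,\ell}\big[\langle w_i,x_{i,\ell}-z_\ell\rangle-\langle y_{i,\ell},x_{i,\ell}-x^*\rangle\big]\le1.\tag{16}$$

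Let $\bar x_i=\frac1K\sum_\ell x_{i,\ell}$, and choose $w_i$ with $\langle w_i,\bar x_i-\hat x\rangle=\|\bar x_i-\hat x\|$. Divide (16) by $K$, take expectations, and add (15). The claim follows from convexity and $f_i(\hat x)\le f_i(\bar x_i)+\|\bar x_i-\hat x\|$. □

**Remark 1.** Take $\mu\sqrt d=\delta/2$. With forward differences, $V=(d+4)^2$, so $O(1/\delta)$ cycles suffice when $m\ge d^2/\delta$. For small fixed $\delta$, the exponent of $d$ in (5) therefore cannot be increased in (S2), or in (S1) with fixed $\rho\le\delta/2$.

With central differences, $V=7d$, and $O(1/\delta)$ cycles suffice as soon as $m\ge d/\delta$. Suppose that this inequality, Assumption 2 and (5) all hold. Moving one of the two evaluation points from $x$ to $x-\mu u$ then lowers the required number of cycles from $\Omega(\delta^{-2})$ to $O(\delta^{-1})$.

## 4. Gradient-free methods with randomized order

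Sampling with replacement produces repeated agents long before $m$ calls have been made. The next two theorems show that these repetitions govern the complexity. For another use of the birthday paradox to distinguish sampling schemes, see [3].

**Theorem 4.1.** *Suppose that Assumption 2 holds and $m\ge\delta^{-2}$. There is an absolute constant $c>0$ with the following properties.*

(i) *In all three settings, expected error at most $\delta$ requires at least $cd/\delta^2$ calls, in any order.*

(ii) *For randomized order,*

$$N_{\rm ran}\ge c\min\Big\{\frac{\sqrt{md}}\delta,\ \frac{\rho^2d^2}\Lambda\Big\}\ \text{ in (S1) and (S3)},\qquad N_{\rm ran}\ge c\min\Big\{\frac{\sqrt{md}}\delta,\ \frac{d^2}{\delta^2\Lambda}\Big\}\ \text{ in (S2)}.$$

*Proof.* It suffices to consider a method with $N\le d^2/\delta^2$ calls. Take $\eta=1/(20\sqrt k)$ in (S1) and $\eta=1/2$ in (S2), and put $\sigma=\eta/(2\sqrt\Lambda)$. Draw independent $v_1,\dots,v_k\sim N(0,I/d)$ and $\xi_i,\zeta_i\sim N(0,\sigma^2)$. Let $j(i)\in\{1,\dots,k\}$ be congruent to $i$ modulo $k$, and set

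$$p_i(z)=\langle v_{j(i)},z\rangle-\eta+\xi_i+(\eta+\zeta_i)q(z).$$

With $h$ as before, let $f_i=\frac14\max\{h,p_i\}$ for $i\le k\lfloor m/k\rfloor$, and let $f_i=0$ otherwise. Put $S=k^{-1/2}\sum_jv_j$.

Let $\mathcal E_0$ be the event that all $\|v_j\|\le2$, all $|\xi_i|,|\zeta_i|\le\eta$, and $\|PS\|\ge3/5$. By the estimates used for (7), it has probability at least $0.9$. On $\mathcal E_0$, Assumption 1 holds and $p_i(z)\le3\|z\|$, so $p_i\le h$ at points that are not inner.

At $x^\circ=-PS/(2\|PS\|)\in X$ we have $p_i(x^\circ)\ge-2>h(x^\circ)$. With $\lambda=\lfloor m/k\rfloor\sqrt k/m\ge1/(2\sqrt k)$, it follows that

$$4\big(f(x)-f(x^\circ)\big)\ge\lambda\big(\langle S,x\rangle+\tfrac3{10}\big)-2\eta q(x^\circ).$$

In both settings $2\eta q(x^\circ)\le1/(20\sqrt k)$. Hence, on $\mathcal E_0$,

$$\langle S,x\rangle\ge-\tfrac1{10}\quad\Longrightarrow\quad f(x)-f^*\ge\frac1{80\sqrt k}.\tag{17}$$

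Define an auxiliary run. Irregular calls, and calls to agents $i>k\lfloor m/k\rfloor$, receive zeros. Every other call receives $f_i(z)$ at inner points and $h(z)/4$ elsewhere. By Lemma 2.2(i) and Assumption 2, all calls are regular with probability at least $0.9$. If $\mathcal E_0$ also occurs, the auxiliary run is the true run.

As in (11), the auxiliary answers are determined by the observations $\langle v_{j(i)},b\rangle+\xi_i$ and $\langle v_{j(i)},a\rangle+\zeta_i$. Apply Lemma 2.3 with $r=k$, conditionally on the seed, the directions and any random draws of agents. For every order,

$$\mathbb E\|M_{2N}\|^2\le\frac{2N}{kd}.\tag{18}$$

In randomized order, the expected number of calls to a previously called agent is at most $N^2/(2m)$. Each such call gives two observations that are not fresh. Thus

$$\mathbb E\|M_{2N}\|^2\le\frac{ND}{k\sigma^2d^2}+\frac{N^2}{kmd}.\tag{19}$$

The auxiliary output satisfies $\mathbb E\langle S,\hat x\rangle^2\le\mathbb E\|M_{2N}\|^2+1/d$. If $\mathbb E\|M_{2N}\|^2\le10^{-3}$, then $\langle S,\hat x\rangle\ge-1/10$ with probability at least $0.8$. By (17), the true error is then at least $1/(80\sqrt k)$ on a subset of $\mathcal E_0$ of probability at least $0.6$. As in Theorem 3.1, some admissible instance has expected error above $\delta$.

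For a successful method, the right side of (18) must therefore exceed $10^{-3}$, which proves (i). In randomized order the same holds for (19). This proves (ii), since $k\sigma^2$ equals $1/(1600\Lambda)$ in (S1) and $k/(16\Lambda)$ in (S2). □

**Algorithm RP (randomized, paired)**

**Initialization:** Put $s=\min\{m,d\}$ and $n=\lceil\sqrt{ms}\,\rceil$. Let $\pi$ be the probability that a given agent occurs at least twice in $n$ draws. Set $x_1=0$. Carry out Steps 1–3 for $t=1,\dots,T$.

**Step 1:** Draw $n$ agents. Each obtains a value at $x_t+\mu u$, with a new direction $u$.

**Step 2:** Each agent drawn at least twice forms the paired estimator $\hat g_i$ from its first two values. Let $G_t$ be the sum of these estimators divided by $m\pi$.

**Step 3:** Set $x_{t+1}=\Pi_X[x_t-\alpha G_t]$.

**Output:** $\hat x=\frac1T\sum_{t\le T}x_t$.

**Theorem 4.2.** *Let $\delta\le1$, and in (S1) let $\rho\le\delta/2$. In all three settings, $N_{\rm ran}=O((d+\sqrt{md})/\delta^2)$. In (S1) and (S2), also $N_{\rm ran}=O(d^2/\delta^2)$.*

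*Proof.* Given the past, $G_t$ has mean $\nabla f^\mu(x_t)$. Let $n_i$ count the draws of agent $i$ in Step 1. Given $n_i$, the count $n_j$ of another agent is binomial with parameters $n-n_i$ and $1/(m-1)$, so it decreases stochastically with $n_i$. Hence $\mathbb P(n_i\ge2,\,n_j\ge2)\le\pi^2$. Expanding the square and using Lemma 2.1, the conditional second moment of $G_t$ is at most $1+11d/(m\pi)$.

Since $2\le n\le m$,

$$m\pi\ge m\binom n2m^{-2}(1-1/m)^{n-2}\ge\frac{n^2}{4em}\ge\frac s{11}.$$

Thus (14) holds with $V=122d/s$. Taking $\mu\sqrt d=\delta/2$ and $T=\lceil4V/\delta^2\rceil$ gives $nT=O(d\sqrt{m/s}/\delta^2)$, which is the first bound. The second is the bound of [11] for RIGF. It follows from (14) with the forward estimator and $V=(d+4)^2$. □

**Remark 2.** Consider (S2), or (S1) with fixed $\rho\le\delta/2$. Fix $\delta\le1/400$ and $\kappa>0$, and let $m=\lceil d^\kappa\rceil$ with $d\to\infty$. Theorems 4.1 and 4.2 give

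$$N_{\rm ran}=d^{\,\theta+o(1)},\qquad\theta=\begin{cases}1,&\kappa\le1,\\(1+\kappa)/2,&1\le\kappa\le3,\\2,&\kappa\ge3.\end{cases}$$

In (S2), under Assumption 2 and for $m\ge d^3/\delta^2$, the randomized bound in (1) is optimal among all methods up to the factor $\Lambda$.

**Remark 3.** Suppose that all hypotheses of Theorem 3.2 hold and that $m\ge d$. Then

$$\Omega\big(\sqrt{m/d}\,\big)\le N_{\rm cyc}/N_{\rm ran}\le O\big(\delta^{-1}\sqrt{m/d}\,\big).$$

Remark 2 of [11] infers a gain of $m$ for randomized order by comparing two upper bounds. For optimal methods in this range, the gain at fixed $\delta$ is of order $\sqrt{m/d}$. It holds against every cyclic order, including random reshuffling.

## 5. Conclusions

In the settings (S1)–(S3), under Assumption 2 and (5), every method that visits each agent once per cycle needs $\Omega(\delta^{-2})$ cycles. A simple paired method matches this bound when $m\ge d$, provided that $\rho\le\delta/2$ in (S1). In that range the factor $m^3/\epsilon^2$ of [11] is a property of the oracle, while the factor $d^2$ can be removed.

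Three questions remain open. We have not optimized the powers of $\delta$ in Assumption 2 and (5). For randomized order, the term $\sqrt{md}$ carries $\delta^{-1}$ in our lower bound and $\delta^{-2}$ in our upper bound. Finally, on a full-dimensional ball we have not found the exact dependence of the threshold (5) on $\rho$. Arbitrarily small smoothing parameters are not covered there, and they admit estimators with second moment $O(d\log d)$ [6].
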